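\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\x}{\bm{x}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\SV}{\mathrm{SV}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}_{S_n}}

\title{On the Semi-variance Bound for Margin Distribution: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a classifier can be bounded through two statistics of its margin distribution, the average margin and the semi-variance, as shown by Qian, Ai, Zhang and Gao (2022). Since the average margin varies with the classifier, their proof discretizes it, takes a union bound, and estimates the rounding error case by case.

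This work gives a proof of about half a page whose only outside ingredient is one application of McDiarmid's inequality. A tangent line turns the average margin from a scale into an additive offset, after which nothing needs to be discretized. The resulting bound is smaller than the original one for all values of the parameters. A separate short argument covers average margins arbitrarily close to zero, with an absolute constant.
\end{abstract}

\section{Introduction}
Margins are a standard way to explain why support vector machines and boosting generalize \citep{CV95,SFBL98}. \citet{KP02} and \citet{BM02} derived margin bounds from Rademacher complexity. The usual argument treats one margin parameter by concentration, symmetrization and contraction. To let the parameter vary, \citet[Theorem~2]{KP02} added a union bound over dyadic scales.

Another line of work summarizes the margin distribution by a few statistics. \citet{GZ13} analyzed boosting through the mean and variance of the margins, and \citet{ZZ14} built a learning algorithm on these two quantities. \citet{QAZG22} replaced variance by semi-variance, which counts only the margins below the average, and their main theorem bounds the error by the semi-variance divided by the squared average margin, plus complexity and confidence terms. Their proof first handles a fixed parameter with a ghost sample, the contraction inequality and two applications of McDiarmid's inequality. It then takes a union bound over a grid of order $n$ points, where $n$ is the sample size, and controls the rounding in three cases. We know of no later proof.

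Additive thresholds are known to be easier to handle than scales. \citet{SSWB00} used a hinge loss with a variable additive threshold in the $\nu$-SVM. \citet{LPS20} proved uniform convergence for conditional value-at-risk and related measures by applying contraction to the product of the function space and the range of the threshold. Their argument is the closest to ours, and we borrow this product space from it.

We bring the semi-variance bound into that additive form, with the following results:
\begin{itemize}
\item We prove the main theorem of \citet{QAZG22}, with a smaller explicit bound, using no grid, no union bound and no rounding analysis. Symmetrization and contraction are not quoted: a single four-line computation does the work of both.
\item The original theorem is stated for a lower bound $\nu\ge0$ on the average margin, but the constants in its proof diverge as $\nu\to0$. As a supplement, we show that it holds for all $\nu\geq0$ with an absolute constant.
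\end{itemize}

Section~\ref{sec:pre} fixes notation, Section~\ref{sec:bound} states and discusses the bounds, and Section~\ref{sec:con} concludes. Appendix~\ref{app:main} contains the complete short proof, and Appendix~\ref{app:zero} proves the supplement.

\section{Preliminaries}\label{sec:pre}
Let $\cD$ be a distribution on $\cZ=\cX\times\{-1,+1\}$, and let $S_n$ consist of $n$ independent examples $z_i=(\x_i,y_i)$ drawn from $\cD$. For a function $f$ on $\cZ$, write $Pf=E_{z\sim\cD}[f(z)]$, $P_nf=\frac1n\sum_{i=1}^nf(z_i)$ and $f_+=\max(f,0)$.

Fix a class $\cH$ of functions from $\cX$ to $[-1,1]$. The \emph{error} and the \emph{average margin} of $h\in\cH$ are
\[
\cE(h)=\Pr\nolimits_{\cD}[yh(\x)\le0]\qquad\text{and}\qquad\theta_h=E_{\cD}[yh(\x)]\le1 .
\]

The empirical Rademacher complexity of a class $\cG$ of functions on $\cZ$ is
\[
\Rad(\cG)=E_{\sigma}\sup_{g\in\cG}\frac1n\sum_{i=1}^n\sigma_ig(z_i)\ \ge0 ,
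\]
where $\sigma_1,\dots,\sigma_n$ are independent uniform signs, and a function on $\cX$ is viewed as a function on $\cZ$. This quantity is monotone in the class. It is unchanged when each $h(\x)$ is replaced by the margin $yh(\x)$, since the $\sigma_iy_i$ are again independent uniform signs. All classes are taken to be nonempty, and we make the customary assumption that the suprema below are measurable.

\section{Theoretical Analysis}\label{sec:bound}
We first recall two notions from \citet{QAZG22}.
\begin{definition}
The margin semi-variance of $h\in\cH$ and the set of relatively-good functions at level $\nu\ge0$ are
\[
\SV(h)=\frac1n\sum_{i=1}^n\big(\theta_h-y_ih(\x_i)\big)_+^2\qquad\text{and}\qquad\cH_\nu=\{h\in\cH\colon\theta_h\ge\nu\} .
\]
\end{definition}

We prove their theorem in the following explicit form.
\begin{theorem}\label{thm:main}
Let $\nu\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\cH_\nu$ with $\theta_h>0$ satisfies
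\begin{equation}\label{eq:main}
\cE(h)\le\frac{\SV(h)}{\theta_h^2}+\frac1{\theta_h}\left(4\Rad(\cH_\nu)+\frac1{\sqrt n}+11\sqrt{\frac{\ln(1/\delta)}{2n}}\right).
\end{equation}
In particular, for constant $\nu>0$,
\begin{equation}\label{eq:bigO}
\cE(h)\le\frac{\SV(h)}{\theta_h^2}+O\left(\frac{\Rad(\cH_\nu)}{\theta_h^2}+\sqrt{\frac1{2n}\ln\frac{4n}\delta}\right),\qquad\text{where }\ \Rad(\cH_\nu)\le\Rad(\cH).
\end{equation}
\end{theorem}

Eqn.~\eqref{eq:bigO} is Theorem~1 of \citet{QAZG22}. Nothing is lost inside the $O(\cdot)$, which in their proof stands for
\[
\Big(\frac4{\theta_h}+\frac4{\theta_h^2}\Big)\Rad(\cH_\nu)+\frac{3(1+\nu)^2}{\nu^2}\sqrt{\frac1{2n}\ln\frac{4n}\delta}+\frac{2+2\nu}{n\nu^3}+\frac1{n^2\nu^2}\ .
\]
The remainder in Eqn.~\eqref{eq:main} is always smaller than this. Indeed, $\sqrt2+11\sqrt{\ln(1/\delta)}\le12\sqrt{\ln(4/\delta)}$ by the Cauchy--Schwarz inequality, and $12/\theta_h\le12/\nu\le3(1+\nu)^2/\nu^2$.

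The idea of the proof is as follows. The ratio $\SV(h)/\theta_h^2$ is the sample mean of the loss $(1-t/\theta)_+^2$ at $t=yh(\x)$ and $\theta=\theta_h$. Both the range and the Lipschitz constant of this loss depend on $\theta$. However, we need not prove uniform convergence for this loss itself, since any function between it and the zero-one loss will do. We take the positive part of its tangent at $t=0$:
\begin{equation}\label{eq:tangent}
\mathbb{I}[t\le0]\ \le\ \frac{(\theta-2t)_+}{\theta}\ \le\ \Big(1-\frac t\theta\Big)_+^2\qquad\text{for }t\in\mathbb{R},\ \theta>0 .
\end{equation}
The second inequality is $1-2s\le(1-s)^2$ when $s=t/\theta\le1/2$, and is trivial otherwise. In the numerator $(\theta-2t)_+$, the parameter $\theta$ is only an offset, and allowing all offsets in $[0,1]$ adds at most $1/(2\sqrt n)$ to a Rademacher complexity. We therefore control the numerator uniformly and divide by $\theta$ at the very end. The details are in Appendix~\ref{app:main}.

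Two shortcuts through known margin bounds deserve comparison. Theorem~2 of \citet{KP02}, applied to a ramp loss, gives a bound of this type in terms of expected Rademacher complexity, but the grid and the union bound are then inside the citation. A fixed-margin bound at scale $\nu$ avoids the grid, but its complexity term is of order $\Rad(\cH_\nu)/\nu$ and no longer improves with $\theta_h$. Both also rely on symmetrization and contraction.

In both the original proof and Theorem~\ref{thm:main}, the constant in front of the confidence term of Eqn.~\eqref{eq:bigO} depends on $\nu$. The next result removes this dependence. It goes beyond what \citet{QAZG22} proved, and is not used for Theorem~\ref{thm:main}.
\begin{theorem}\label{thm:zero}
Let $\nu\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\cH_\nu$ with $\theta_h>0$ satisfies
\[
\cE(h)\le\frac{\SV(h)}{\theta_h^2}+25\max\left\{\frac{\Rad(\cH_\nu)}{\theta_h},\ \sqrt{\frac{\ln(3/\delta)}{2n}}\right\}.
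\]
\end{theorem}
Since $\theta_h\le1$, Eqn.~\eqref{eq:bigO} thus holds with an absolute constant, even at $\nu=0$, for every $h$ for which it is defined.

\section{Conclusion}\label{sec:con}
The semi-variance bound follows from a tangent line, one comparison of expected suprema and one concentration step. The discretization in the original proof is unnecessary, as are the factor $\sqrt{\ln n}$ and the second power of $\theta_h$ in the complexity term. The argument is uniform in the margin parameter, so it applies equally with the empirical average margin in place of $\theta_h$, whenever that average is positive. We have not optimized the constants $11$ and $25$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use two lemmas, of which only the first is quoted.

\begin{lemma}[\citealp{M89}]\label{lem:mcd}
If $F(S_n)$ changes by at most $c/n$ whenever one example is replaced, then $F\le E[F]+c\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$.
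\end{lemma}

The second lemma is normally obtained by symmetrization followed by the contraction inequality of \citet{LT91}. We adapt the coordinate-by-coordinate proof of contraction \citep{MZ03} so that it takes both steps at once.

\begin{lemma}\label{lem:swap}
Every uniformly bounded class $\cU$ of functions on $\cZ$ satisfies
$E\sup_{u\in\cU}(P-P_n)u_+\le2E\,\Rad(\cU)$.
\end{lemma}
\begin{proof}
In $E\sup_u\sum_i\big(Pu_+-u_+(z_i)\big)$, replace the summands by $2\sigma_iu(z_i)$ one at a time. It suffices to show that no replacement decreases the expectation. At step $i$, condition on all $(z_j,\sigma_j)$ with $j\ne i$, and denote the sum of the other $n-1$ summands by $2A(u)$. Then
\begin{align*}
E\sup_u\big[2A(u)+Pu_+-u_+(z_i)\big]
&\le\sup_u\big[A(u)+Pu_+\big]+E\sup_v\big[A(v)-v_+(z_i)\big]\\
&\le E\sup_{u,v}\big[A(u)+A(v)+u_+(z_i)-v_+(z_i)\big]\\
&\le E\sup_{u,v}\big[A(u)+A(v)+u(z_i)-v(z_i)\big]\\
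&=E\sup_u\big[2A(u)+2\sigma_iu(z_i)\big].
\end{align*}
The second line uses $Pu_+=E[u_+(z_i)]$ and $\sup E\le E\sup$. The third uses $a_+-b_+\le|a-b|$, where the absolute value can be dropped because $u$ and $v$ may be exchanged. The fourth is the average over $\sigma_i=\pm1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cG$ be any class of functions from $\cZ$ to $[-1,1]$, and put $\cU=\{\theta-2g\colon\theta\in[0,1],\ g\in\cG\}$. The suprema over $\theta$ and $g$ separate, and $E(\sum_i\sigma_i)_+=\frac12E|\sum_i\sigma_i|\le\frac12\sqrt n$, so
\[
\Rad(\cU)\le\frac1{2\sqrt n}+2\Rad(\cG).
\]
By Lemma~\ref{lem:swap}, the variable
\[
F=\sup_{u\in\cU}(P-P_n)u_+-4\Rad(\cG)
\]
therefore has mean at most $1/\sqrt n$. Since $u_+\in[0,3]$ and $g\in[-1,1]$, replacing one example changes $F$ by at most $(3+4\cdot2)/n=11/n$. Lemma~\ref{lem:mcd} gives $F\le1/\sqrt n+11\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$. On this event, Eqn.~\eqref{eq:tangent} yields, for all $g\in\cG$ and $\theta\in(0,1]$,
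\begin{align}
\Pr\nolimits_{\cD}[g\le0]\le\frac{P(\theta-2g)_+}{\theta}
&\le\frac{P_n(\theta-2g)_++4\Rad(\cG)+F}{\theta}\notag\\
&\le P_n\Big(1-\frac g\theta\Big)_+^2+\frac1\theta\left(4\Rad(\cG)+\frac1{\sqrt n}+11\sqrt{\frac{\ln(1/\delta)}{2n}}\right).\label{eq:general}
\end{align}
Taking $\cG=\{yh(\x)\colon h\in\cH_\nu\}$ and $\theta=\theta_h$ gives Eqn.~\eqref{eq:main}. Eqn.~\eqref{eq:bigO} follows from $\nu\le\theta_h\le1$ and $\cH_\nu\subseteq\cH$.
\end{proof}

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}
We apply Eqn.~\eqref{eq:general} to rescaled and clipped margins. In this appendix only, we also quote the contraction inequality: $\Rad(\{\phi\circ g\colon g\in\cG\})\le L\,\Rad(\cG)$ for every $L$-Lipschitz $\phi\colon\mathbb{R}\to\mathbb{R}$ \citep[Lemma~26.9]{SB14}.

\begin{proof}
Write $R=\Rad(\cH_\nu)$ and $\epsilon=\sqrt{\ln(3/\delta)/(2n)}$, so that $1/\sqrt n\le2\epsilon$. For rational $\gamma>0$, define the events
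\[
A_\gamma=\{R<\gamma\epsilon\},\qquad
B_\gamma=\Big\{\exists h\in\cH_\nu\colon\ \theta_h>0,\ \ \cE(h)>\frac{\SV(h)}{\theta_h^2}+25\epsilon\max\Big(1,\frac\gamma{\theta_h}\Big)\Big\}.
\]
Let $\cG_\gamma$ consist of the functions $g_h=\min\big(1,(yh(\x))_+/\gamma\big)$ with $h\in\cH_\nu$, and put $r_\gamma=\Rad(\cG_\gamma)$. Then $r_\gamma\le R/\gamma$ by contraction, and replacing one example changes $r_\gamma$ by at most $1/n$.

Suppose first that $E[r_\gamma]\ge2\epsilon$. Lemma~\ref{lem:mcd}, applied to $-r_\gamma$, gives $\Pr[A_\gamma]\le\Pr[r_\gamma<\epsilon]\le\delta/3$.

Suppose instead that $E[r_\gamma]<2\epsilon$. With probability at least $1-2\delta/3$, we have both $r_\gamma\le3\epsilon$ and Eqn.~\eqref{eq:general} for $\cG_\gamma$ with $\delta/3$ in place of $\delta$. The last bracket in Eqn.~\eqref{eq:general} is then at most $(12+2+11)\epsilon=25\epsilon$. Given $h\in\cH_\nu$ with $\theta_h>0$, take $g=g_h$ and $\theta=\min(1,\theta_h/\gamma)$. We have $\Pr_{\cD}[g_h\le0]=\cE(h)$ and
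\[
(1-g_h/\theta)_+\le\big(1-yh(\x)/\theta_h\big)_+ ,
\]
because the left side vanishes where $g_h=1$, and elsewhere $g_h/\theta=(yh(\x))_+/(\gamma\theta)\ge yh(\x)/\theta_h$. Hence $\Pr[B_\gamma]\le2\delta/3$.

The events $A_\gamma$ are nested, and so are the events $B_\gamma$. The probability of a countable union of nested events is the supremum of their probabilities. Thus the union of the $A_\gamma$ from the first case has probability at most $\delta/3$, and the union of the $B_\gamma$ from the second case has probability at most $2\delta/3$. Outside these two unions, $A_\gamma$ and $B_\gamma$ never occur together, so $B_\gamma$ fails for every rational $\gamma>R/\epsilon$. Letting $\gamma$ decrease to $R/\epsilon$ proves the theorem.
\end{proof}

\end{document}
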